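# WHITE ROUNDING: THE EXACT PRICE OF UNBIASED $E_8$ AND LEECH QUANTIZATION WITHOUT A SHARED DITHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lattice quantizer with subtractive dither gives unbiased attention logits whose variance, at a given step, is the same for every key. To get this, the decoder must regenerate the dither of every cached block. We ask what the same guarantee costs when the decoder outputs the stored lattice point and nothing else. For the integers the classical answer is variance $1/4$, three times that of subtractive dither. The known extension to lattices pays the same factor, which gives $0.215$ for $E_8$ and $0.197$ for the Leech lattice. We prove that the optimal values are exactly $3/20$ and $1/8$. The gain of $E_8$ over scalar rounding thus rises from 0.65 dB to 2.22 dB, and that of the Leech lattice from 1.03 dB to 3.01 dB. Both lattices are strict local optima. We also find the best lattice in each dimension up to five, and show that the cost of giving up the shared dither vanishes as the dimension grows. The proofs rest on a duality with lattice-free ellipsoids and can be checked by hand.

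## 1 INTRODUCTION

HybridQuant (Anonymous, 2027) compresses a key–value (KV) cache by rounding to $E_8$ and applying a static entropy code. It has two modes. The default mode decodes to lattice points, but its logits carry no unbiasedness guarantee. The dithered mode, HybridQuant-G, has unbiased logits of input-independent variance, but its decoder subtracts a different dither vector at every position.

**The question.** Can one quantizer have both properties, and at what cost? The encoder may use private randomness, but the reconstruction must be a lattice point. We call a rule that maps each $y\in\mathbb R^n$ to a random $X\in\Lambda$ a *white rounding of variance $s$* if
$$\mathbb EX=y,\qquad \operatorname{Cov}X=sI\qquad\text{for every }y. \tag{1}$$
Equivalently, for every query $q$, the estimate $\langle q,X\rangle$ of $\langle q,y\rangle$ is unbiased with variance $s|q|^2$. We write $\omega(\Lambda)$ for the infimum of the possible $s$.

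**The answer.** Let $G$ be the normalized second moment, which is the variance under subtractive dither. Adding two independent Voronoi dithers and subtracting neither gives (1) with $s=3G$ for $\mathbb Z$, $E_8$ and the Leech lattice $\Lambda_{24}$. This is optimal for $\mathbb Z$ but not for the other two:
$$\omega(E_8)=\tfrac3{20},\qquad\omega(\Lambda_{24})=\tfrac18 .$$
The worst-case variance on $E_8$ is even below $1/6$, the *average* variance of scalar stochastic rounding.

**Contributions.**

- **Method** (Section 3): a rounding rule that achieves any variance above $\omega(\Lambda)$ by solving a linear program of fixed size.
- **Theory** (Section 4): a geometric formula for $\omega$, its exact value for $E_8$ and $\Lambda_{24}$, and results on the best lattice.
- **Coding** (Section 4): a quantizer whose distortion and expected code length are the same for every row, with no rotation and no shared dither.

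Table 1: Variance per coordinate at unit covolume. The bold entries are proved here.

| Lattice | Subtractive dither, $G$ | Two unsubtracted dithers, $3G$ | Optimal white rounding, $\omega$ |
|---|---|---|---|
| $\mathbb Z$ | 0.0833 | 0.2500 | 1/4 |
| $E_8$ | 0.0717 | 0.2150 | **3/20** |
| $\Lambda_{24}$ | 0.0658 | 0.1973 | **1/8** |
| best lattices, $n\to\infty$ | $1/(2\pi e)$ | $3/(2\pi e)$ | $\mathbf{1/(2\pi e)}$ |

## 2 RELATED WORK

**Dither.** Subtractive lattice dither is analysed by Zamir & Feder (1996). The scalar non-subtractive theory, including the optimal value $1/4$, is in Gray & Stockham (1993) and Wannamaker et al. (2000). The closest earlier work is Kıraç & Vaidyanathan (1996), who extend non-subtractive dither to lattices. That approach gives the column $3G$, the best earlier bound we know of. The lattice minimizing $G$ is, to our knowledge, known only up to dimension four (Liu, 2026).

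**Empty ellipsoids.** Erdahl (1992) studied the quadratic polynomials that are nonnegative on a lattice. Our duality is the standard pairing of that cone with moments. Erdahl showed that there are no perfect Delaunay polytopes in dimensions two to five (see Dutour et al., 2007), which explains why slabs are the only obstruction in Theorem 4.3(a). Our extremal Leech ellipsoid passes through two of the polytopes studied by Dutour Sikirić & Rybnikov (2009). Dadush & Regev (2016) relate the covering radii of linear images of a lattice to its smoothing parameter, with a view to polylogarithmic factors rather than exact values.

**Techniques.** We borrow polynomial weights on spherical designs from covering-radius bounds (Fazekas & Levenshtein, 1995). Passing through $\frac12\Lambda$ goes back to Lovász et al. (1986) and Guruswami et al. (2005). Repeatedly squaring the density of a bad set is due to Rogers (1959); see also Erez et al. (2005).

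## 3 METHOD

**Rounding: match two moments.** Fix $s>\omega(\Lambda)$. Subtract the nearest lattice point from the input, so that $y$ lies in the Voronoi cell. Find $p\ge0$ on a fixed finite set $F\subset\Lambda$ with
$$\sum_\lambda p_\lambda=1,\qquad\sum_\lambda p_\lambda\lambda=y,\qquad\sum_\lambda p_\lambda\lambda\lambda^\top=yy^\top+sI. \tag{2}$$
Sample from $p$ and add the nearest point back. A basic solution uses at most $\binom{n+2}2$ points, which is 45 for $E_8$.

**Scale and code.** Let $\Lambda$ have unit covolume, let $x\in\mathbb R^d$ be a nonzero row with $n\mid d$, and fix a relative distortion $D>0$. Store the step $\Delta=|x|\sqrt{D/(sd)}$ and round the blocks of $x/\Delta$ independently. Code each lattice point with the static model $P(\lambda)\propto e^{-|\lambda|^2/2\tau^2}$, where $\tau^2=s(1+1/D)$. The decoder returns $\hat x=\Delta X$.

## 4 THEORY

We determine what obstructs white rounding, how large the obstruction is, and which lattices minimize it. Write $Q[x]=x^\top Qx$ and $\bar\omega(\Lambda)=\omega(\Lambda)/\operatorname{covol}(\Lambda)^{2/n}$. Proofs are in Appendices B to G.

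**Theorem 4.1** (White rounding is dual to empty ellipsoids)**.** *For every full-rank lattice,*
$$\omega(\Lambda)=\sup_y\ \inf_{X\in\Lambda,\ \mathbb EX=y}\|\operatorname{Cov}X\|_{\rm op}=\sup_{Q\succ0,\ \operatorname{tr}Q=1}\ \sup_c\ \min_{\lambda\in\Lambda}Q[\lambda-c].$$
*For every $s>\omega(\Lambda)$, one finite set $F$ makes (2) feasible on the whole Voronoi cell.*

The middle expression is the least worst-case logit variance of any unbiased rounding. Requiring the error to be exactly white therefore costs nothing more.

**Theorem 4.2** (Exact values)**.** *At unit covolume, $\omega(E_8)=3/20$ and $\omega(\Lambda_{24})=1/8$.*

Among the hardest inputs are half a minimal vector for $E_8$ and one third of a minimal vector for $\Lambda_{24}$.

**Theorem 4.3** (The best lattice)**.**

(a) *For $n\le5$, the unique minimizer of $\bar\omega$ up to similarity is the dual of the densest lattice packing. These are $\mathbb Z,A_2^*,D_3^*,D_4^*,D_5^*$, and the minimum is $1/(4\gamma_n)$, where $\gamma_n$ is Hermite's constant.*

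(b) *$E_8$ and $\Lambda_{24}$ are strict local minimizers of $\bar\omega$ up to similarity. Every lattice in $\mathbb R^8$ has $\bar\omega\ge1/8$, and $E_8$ minimizes $\omega$ among those with its minimum distance.*

(c) *As $n\to\infty$, $\inf_\Lambda\bar\omega(\Lambda)=\big(1+O(\log^2n/n)\big)/(2\pi e)$.*

**Corollary 4.4** (No rotation, no shared dither)**.** *For every nonzero row $x$ and every $q$, the quantizer of Section 3 satisfies*
$$\mathbb E\langle q,\hat x\rangle=\langle q,x\rangle,\qquad\operatorname{Var}\langle q,\hat x\rangle=D|q|^2|x|^2/d .$$
*Excluding the stored step, its expected ideal code length per element is*
$$\tfrac12\log_2(1+1/D)+\tfrac12\log_2(2\pi es)+\tfrac1n\log_2\sum_{k\in\Lambda^*}e^{-2\pi^2\tau^2|k|^2}.$$

**What this means for the design.** As $s\downarrow\omega$, the middle term tends to 1.05 bits for $\mathbb Z$, 0.68 for $E_8$ and 0.55 for $\Lambda_{24}$. Two unsubtracted dithers on $E_8$ give 0.94. So $E_8$ saves 0.37 bit per element over the integers, against 0.11 bit with subtractive dither. A shared dither is still worth 3.21 dB on $E_8$, and its value tends to zero for the best lattices in high dimension.

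## 5 LIMITATIONS AND CONCLUSION

**Limitations.** We do not prove that $E_8$ or $\Lambda_{24}$ is globally optimal at fixed covolume. The constant $\omega$ is an infimum, and exact whiteness is proved for every larger variance. White rounding fixes two moments of the error, whereas subtractive dither fixes its whole law. Corollary 4.4 treats the step as stored exactly and concerns expected length. Our encoder solves a linear program per block, and we report no experiments.

**Conclusion.** The scalar factor of three for non-subtractive dither is not intrinsic. It falls to 2.09 for $E_8$, to 1.90 for the Leech lattice, and to one in the limit.

## A OVERVIEW OF THE APPENDIX

Appendix B proves the duality, and Appendix C the lower bounds and Theorem 4.3(b). Appendices D and E prove the upper bounds of Theorem 4.2. Appendix F treats other dimensions, and Appendix G the rate.

**Notation.** Put $M_c(X)=\mathbb E(X-c)(X-c)^\top$. For a centre $z$, with $\delta=c-z$ and $m=\mathbb EX-z$,
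$$M_c=M_z-m\delta^\top-\delta m^\top+\delta\delta^\top. \tag{3}$$
In particular, $m=\theta\delta$ gives $M_c=M_z+(1-2\theta)\delta\delta^\top$.

Suppose $X$ lies on pairs $z\pm w_i$, where pair $i$ has total probability $p_i$. A *tilt* moves probability within pairs. It leaves $M_z$ unchanged and can produce any $m$ in the convex set $\sum_ip_i[-w_i,w_i]$. The support function of this set is $e\mapsto\sum_ip_i|\langle w_i,e\rangle|$.

## B DUALITY

*Proof of Theorem 4.1.* Call the three quantities $\omega,\omega',\rho$. Clearly $\omega'\le\omega$. If $\mathbb EX=c$, then
$$\min_\lambda Q[\lambda-c]\le\operatorname{tr}(Q\operatorname{Cov}X)\le\|\operatorname{Cov}X\|_{\rm op},$$
so $\rho\le\omega'$. Also $\rho$ is finite, since $Q\preceq I$.

Fix $s>\rho$ and let $C=\operatorname{conv}\{(\lambda,\lambda\lambda^\top):\lambda\in\Lambda\}$. We claim that $(y,yy^\top+sI)$ is interior to $C$ for every $y$. If not, separation gives $(b,Q)\ne0$, with $Q$ symmetric, such that
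$$Q[\lambda]+\langle b,\lambda\rangle\ge Q[y]+\langle b,y\rangle+s\operatorname{tr}Q\qquad(\lambda\in\Lambda).$$
Taking multiples of lattice vectors shows that $Q\succeq0$, and that $Q=0$ would force $b=0$. So we may assume $\operatorname{tr}Q=1$. With $b'=b+2Qy$, the inequality becomes
$$Q[\lambda-y]+\langle b',\lambda-y\rangle\ge s.$$
Put $Q_\epsilon=Q+\epsilon I$ and $c=y-\frac12Q_\epsilon^{-1}b'$. Completing the square gives $Q_\epsilon[\lambda-c]\ge s$ for all $\lambda$. Hence $\rho\ge s/(1+n\epsilon)$, which is false for small $\epsilon$.

The claim gives $\omega\le s$, so $\omega=\omega'=\rho$. Every interior point of $C$ has a neighbourhood in the hull of finitely many generators. Compactness of the Voronoi cell then gives $F$. □

**Corollary B.1** (Biased certificates suffice)**.** *If for every $c$ some $\Lambda$-valued $X$ has $M_c(X)\preceq sI$, then $\omega(\Lambda)\le s$.*

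*Proof.* For $Q\succ0$ of trace one, $\min_\lambda Q[\lambda-c]\le\operatorname{tr}(QM_c)\le s$. □

## C LOWER BOUNDS

**Lemma C.1** (Three obstructions)**.** *Let $\ell$ and $\ell_*$ be the minimum distances of $\Lambda$ and $\Lambda^*$. Then*
$$\text{(i) }\ \omega(\Lambda)\ge\frac1{4\ell_*^2},\qquad\text{(ii) }\ \omega(\Lambda)\ge\frac{3\ell^2}{4(n+2)},\qquad\text{(iii) }\ \omega(\Lambda_{24})\ge\frac18 .$$

*Proof.* (i) Take a shortest $k\in\Lambda^*$ and an input with $\langle k,y\rangle=\frac12$. Then $\langle k,X\rangle$ is an integer with mean $\frac12$, so its variance is at least $\frac14$.

(ii) Take a shortest $v\in\Lambda$ and $Q=I+2vv^\top/\ell^2$, which has trace $n+2$. With $\kappa=\langle x,v\rangle/\ell^2$,
$$Q[x-v/2]-\tfrac34\ell^2=|x|^2+\ell^2(2\kappa^2-3\kappa).$$
By the symmetry $x\mapsto v-x$ we may assume $\kappa\le\frac12$, and then $2\kappa^2-3\kappa\ge-1$. The right side is therefore nonnegative at nonzero lattice points, and it vanishes at $0$. Apply Theorem 4.1.

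(iii) The Leech lattice is integral with minimum squared length 4. Take $|v|^2=4$ and $Q=I+2vv^\top$, which has trace 32. With $k=\langle x,v\rangle\in\mathbb Z$,
$$Q[x-v/3]-4=(|x|^2-4)+2(k-1)(k-2).$$
This vanishes at $0$ and is nonnegative at every other lattice point. So $\omega\ge4/32$. □

For $E_8$ we have $\ell^2=2$, and (ii) gives $\omega(E_8)\ge3/20$.

*Proof of Theorem 4.3(b), given Theorem 4.2.* The bound $\bar\omega\ge1/8$ follows from (i) and $\gamma_8=2$. The statement about minimum distance follows from (ii).

For local optimality, the extremal forms above are $Q_v=I+\beta vv^\top$, where $\beta>0$ and $v$ is any minimal vector. Let $\det A=1$ and write $(A^\top A)^{-1}=e^S$, so that $\operatorname{tr}S=0$. The form $Q_v[A^{-1}\cdot]$ gives an empty ellipsoid for $A\Lambda$ at the same level. Its trace is
$$\operatorname{tr}(Q_ve^S)=\operatorname{tr}Q_v+\beta S[v]+O(\|S\|^2).$$
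The minimal vectors of both lattices form spherical 4-designs. So $S[v]$ has mean zero over them, and has positive mean square when $S\neq0$. By compactness, $\min_vS[v]\le-c_0\|S\|$ for some $c_0>0$. For small $S\ne0$ some trace strictly decreases, and hence $\omega(A\Lambda)>\omega(\Lambda)$. □

## D THE UPPER BOUND FOR $E_8$

We place a deep hole at the origin. Thus we use the isometric copy
$$L=\{x\in\mathbb Z^8:\textstyle\sum x_i\text{ odd}\}\cup\{x\in(\mathbb Z+\frac12)^8:\sum x_i\text{ even}\}.$$
It is preserved by permutations and even sign changes. It is also preserved by the reflection in $\langle r,x\rangle=\frac12$, where $r=\frac12(1^7,-1)$, and this reflection shortens any $y$ with $\langle r,y\rangle>\frac12$. Taking a shortest image of the input and sorting it, we may assume
$$y_1\ge\dots\ge y_7\ge|y_8|,\qquad y_1+\dots+y_7-y_8\le1 .$$
Put $a=y_1$ and $b=y_2$. Since $5y_6\le1-a$,
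$$\textstyle\sum_{i\ge2}|y_i|\le(1-a)+2y_6\le\frac75(1-a). \tag{4}$$
By Corollary B.1 it suffices to find $X\in L$ with $M_y(X)\preceq\frac3{20}I$. The following four cases cover all $y$.

**Case 1: $a\le\frac3{10}$.** By (4), $\sum|y_i|/2\le1$. We can therefore choose $p_i\in[|y_i|/2,\frac3{20}]$ with sum one. Give the pair $\pm e_i$ probability $p_i$, and tilt to mean $y/2$. By (3), $M_y=\operatorname{diag}(p)\preceq\frac3{20}I$.

**Case 2: $a>\frac3{10}$ and $a+b<\frac25$.** Write $y=(a,t)$, so that $a<\frac25$ and $\|t\|_\infty<\frac1{10}$. Let $H$ be uniform on the 64 points of $L$ of the form $(\frac12,\pm\frac12,\dots,\pm\frac12)$. Its last seven coordinates have mean zero and covariance $I/4$.

Put $\theta=1-1/(30a)\in[\frac12,1]$. Let $X=H$ with probability $\frac1{15}$, and let $X=(0,\pm e_j)$ with probability $\frac1{15}\pm\theta t_j/2$ for $1\le j\le7$. The off-diagonal block of $M_y$ is $(a(1-\theta)-\frac1{30})t=0$. The diagonal blocks are
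$$a^2-\tfrac a{15}+\tfrac1{60}\le\tfrac3{20},\qquad(\tfrac2{15}+\tfrac1{60})I+(1-2\theta)tt^\top\preceq\tfrac3{20}I .$$

**Case 3: $a-b>\frac35$.** Write $y=(\frac35+u,t)$, so that $\|t\|_\infty<u$. If $u\ge\frac1{20}$, take $X=e_1$. By (4),
$$|y-e_1|^2\le(\tfrac25-u)^2+\tfrac75u(\tfrac25-u)=\tfrac25(\tfrac25-u)(1+u)\le0.147 .$$
If $u<\frac1{20}$, take $X=e_1$ with probability $\frac35$ and $X=H$ otherwise. For $z=\frac35e_1$ we have $M_z=I/10$, $m=e_1/5$ and $|\delta|^2\le8u^2<\frac1{50}$. The largest eigenvalue of $-m\delta^\top-\delta m^\top$ is $|m||\delta|-\langle m,\delta\rangle\le|\delta|/5$. So (3) gives $\|M_y\|_{\rm op}<0.1+0.029+0.02<\frac3{20}$.

**Case 4: $a>\frac3{10}$, $a+b\ge\frac25$ and $a-b\le\frac35$.** Let $z=(\frac12,\frac12,0^6)$. We use the following pairs $z\pm w$ in $L$:

| $w$ | Number of pairs | Probability per pair |
|---|---|---|
| $w_0=(\frac12,-\frac12,0^6)$ | 1 | $3/10$ |
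| $(\frac12,\frac12,\pm e_j)$ | 12 | $1/40$ |
| $(0,0,\xi/2)$, with $\xi\in\{\pm1\}^6$ and $\prod\xi_j=1$ | 16 | $1/40$ |

Then $M_z=\frac3{20}I$. By (3) it suffices to tilt to $2m=y-z$. Write $y=(a,b,t)$ and $\sigma=1-a-b\in[0,\frac35]$, so that
$$y-z=(a-b)w_0-\sigma(\tfrac12,\tfrac12,0^6)+(0,0,t).$$

The first row of the table can contribute $(a-b)w_0$ to $2m$, because $0\le a-b\le\frac35$.

The second row can contribute $(-\frac\sigma2,-\frac\sigma2,\tau)$ for any $\tau\ge0$ with
$$\|\tau\|_1\le\min(\tfrac1{10},\tfrac35-\sigma). \tag{5}$$
Indeed, choose $\sigma_j\in[0,\frac1{10}-\tau_j]$ with sum $\sigma$. Give $(\frac12,\frac12,\pm e_j)$ the coefficient $(-\sigma_j\pm\tau_j)/2$, which lies in $[-\frac1{20},\frac1{20}]$.

The third row can contribute any $(0,0,t')$ with $t'$ in the convex set
$$Y=\{\tfrac25\mathbb E[g(\xi)\xi]:g\text{ odd},\ |g|\le1\},$$
where $\xi$ is uniform on the 32 sign vectors. It remains to find $\tau$ satisfying (5) with $t-\tau\in Y$.

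The sorted vector $t$ equals $\sum_ix_iu_i$ with $x_i\ge0$, where
$$u_k=\tfrac1k(1^k,0^{6-k})\ \ (k\le4),\qquad u_5=\tfrac14(1^6),\qquad u_6=\tfrac16(1^5,-1).$$
Moreover $\sum x_i=t_1+\dots+t_5-t_6\le\sigma$.

Take $g=\operatorname{sgn}\langle u_i,\xi\rangle$, with $\operatorname{sgn}0=0$. Any five coordinates of $\xi$ are independent, so $\mathbb E[g\xi]$ is supported on the support of $u_i$. By symmetry it is a multiple of $u_i$. For $i=1,\dots,6$, the mean absolute values of the corresponding sums of signs are $1,1,\frac32,\frac32,\frac94,\frac32$. Hence $\mathbb E[g\xi]=u_i$ for $i\le2$, and $\mathbb E[g\xi]=\frac32u_i$ for $i\ge3$. With $x=x_1+x_2$ and $x'=x_3+\dots+x_6$, convexity gives
$$\tfrac32x+x'\le\tfrac35\ \Longrightarrow\ \textstyle\sum_ix_iu_i\in Y. \tag{6}$$

If $\sigma\le\frac25$, take $\tau=0$. Otherwise put $\eta=\frac35-\sigma<\frac15$. Since $a>\frac3{10}$, we have $\frac x2+\frac{x'}6\le t_1\le b\le\eta+\frac1{10}$. Therefore
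$$\tfrac32x+x'=\tfrac34(x+x')+\tfrac32\big(\tfrac x2+\tfrac{x'}6\big)\le\tfrac35+\tfrac34\eta .$$
Move total weight $\min(x,\eta/2)$ from $u_1$ and $u_2$ into $\tau$. Then (5) holds. The remaining coefficients satisfy the hypothesis of (6): by the last display if we moved $\eta/2$, and by $x'\le\sigma$ if we moved $x$.

This proves $\omega(E_8)\le3/20$. □

## E THE UPPER BOUND FOR THE LEECH LATTICE

### E.1 Designs

Let $\Lambda=\Lambda_{24}$. A spherical $t$-design is a finite set on which every polynomial of degree at most $t$ has its spherical average. We use the following standard facts (Conway & Sloane, 1999, Chs. 10, 12 and 14; Delsarte et al., 1977).

1. The 196560 minimal vectors form an 11-design. The numbers having inner product $0,\pm1,\pm2,\pm4$ with a fixed one are $93150,47104,4600,1$, for each sign.
2. Every class of $\Lambda/2\Lambda$ contains a vector $v$ with $|v|^2\in\{0,4,6,8\}$. If $|v|^2=8$, the class contains 24 mutually orthogonal pairs of such vectors.
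3. If $|v|^2=4$, there are 4600 minimal $x$ with $\langle x,v\rangle=2$. The vectors $x-v/2$ form an antipodal 7-design of squared radius 3 in $v^\perp$. The numbers having inner product $0,\pm1,\pm3$ with a fixed one are $2816,891,1$.
4. If $|v|^2=6$, there are 552 minimal $x$ with $\langle x,v\rangle=3$. The vectors $x-v/2$ form an antipodal 5-design of squared radius $5/2$ in $v^\perp$.

**Lemma E.1** (Polynomial weights)**.** *Give each point $x$ of a $t$-design the weight $g(\langle x,u\rangle)$, where $|u|=1$ and $\deg g\le t-2$. Then the total weight, first moment and second moment have the forms $m_0$, $m_1u$ and $m_2uu^\top+m_3(I-uu^\top)$. The numbers $m_i$ do not depend on $u$.*

*Proof.* All three are sums of polynomials of degree at most $t$. They can therefore be replaced by integrals over the sphere, which are rotation-equivariant. □

So we may compute the $m_i$ with $u$ along a design point, and then use them for every $u$.

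### E.2 Inputs near the lattice

**Lemma E.2.** *If $\operatorname{dist}(c,\Lambda)\le1.31$, some $X\in\Lambda$ has $M_c(X)\preceq I/8$.*

*Proof.* Translate so that $c=Ru$, with $|u|=1$ and $R\le1.31$. For $R\le0.35$ take $X=0$. Otherwise give each minimal vector $x$ a probability proportional to
$$t^2(t+1)^2(t+2)^2h(t),\qquad t=2\langle x,u\rangle\in[-4,4],$$
and give the remaining probability to $0$. Here $h$ is a cubic from Table 2. Each is nonnegative on $[-4,4]$ and vanishes at $-4$.

The weight has degree 9, so Lemma E.1 applies. When $u$ is along a minimal vector, only $t=1,2,4$ carry weight. By Fact 1 their total probabilities satisfy
$$p_1:p_2:p_4=2944\,h(1):4600\,h(2):25\,h(4).$$
Table 2 fixes the normalization, and $p_1+p_2+p_4\le1$ in every row.

For every $u$, the matrix $M_c$ therefore has eigenvalue $(\frac{15}4p_1+3p_2)/23$ on $u^\perp$. This equals $\frac18$ in the first four rows and $\frac6{49}<\frac18$ in the last. The eigenvalue along $u$ is $\frac18+\varphi(R)$, where
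$$\varphi(R)=R^2-(p_1+2p_2+4p_4)R+\tfrac14p_1+p_2+4p_4-\tfrac18 .$$
In each row, $\varphi$ is convex and is nonpositive at both ends of the listed interval. The intervals cover $[0.35,1.31]$. □

Table 2: The five weights used in Lemma E.2.

| $h(t)$ | $(p_1,p_2,p_4)$ | $\varphi(R)$ | Range of $R$ |
|---|---|---|---|
| $(t+4)(2t-5)^2$ | $(1104,230,15)/1680$ | $R^2-\frac{29}{30}R+\frac{89}{420}$ | $[0.35,\frac{14}{25}]$ |
| $(t+4)(t-4)^2$ | $(138,115,0)/300$ | $(R-\frac{14}{25})(R-\frac23)$ | $[\frac{14}{25},\frac23]$ |
| $(t+4)^2(4-t)$ | $(46,69,0)/132$ | $(R-\frac23)(R-\frac8{11})$ | $[\frac23,\frac8{11}]$ |
| $(t+4)(t+2)^2$ | $(276,920,15)/1320$ | $R^2-\frac{272}{165}R+\frac{221}{330}$ | $[\frac8{11},0.9]$ |
| $(t+4)(t-1)^2$ | $(0,46,3)/49$ | $R^2-\frac{104}{49}R+\frac{415}{392}$ | $[0.9,1.31]$ |

### E.3 Inputs far from the lattice

For the remaining inputs we bound $\omega$ in terms of itself. Write $\omega(\Lambda)=\frac18+\epsilon$, where $0\le\epsilon<\infty$.

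**Lemma E.3.** *If $\operatorname{dist}(c,\Lambda)^2\ge1.7$, $Q\succ0$ and $\operatorname{tr}Q=1$, then $\min_\lambda Q[\lambda-c]\le\frac18+\frac7{16}\epsilon$.*

*Proof.* The form $Q+I/32$ has trace $\frac74$, and $\omega(\frac12\Lambda)=\omega(\Lambda)/4$. By Theorem 4.1 there is $z\in\frac12\Lambda$ such that $\delta=c-z$ and $R=|\delta|$ satisfy
$$Q[\delta]\le q(R)+\tfrac7{16}\epsilon,\qquad q(R)=\tfrac1{32}\big(\tfrac74-R^2\big).$$
It suffices to find $X\in\Lambda$, $s$ and $\gamma$ with
$$M_c(X)\preceq sI+\gamma\delta\delta^\top,\qquad0\le\gamma\le1,\qquad s+\gamma q(R)\le\tfrac18, \tag{7}$$
because then $\mathbb EQ[X-c]\le s+\gamma Q[\delta]\le\frac18+\frac7{16}\epsilon$.

Suppose $X$ is symmetric about $z$ and $M_z=sI$. Without a tilt, (3) gives $\gamma=1$. A tilt to $m=\min(\frac12,r/R)\,\delta$ gives $\gamma=(1-2r/R)_+$. Using $\frac74-R^2\le2-R$ and $R+4r/R\ge4\sqrt r$, we then get
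$$\gamma q(R)\le(1-\sqrt r)^2/16. \tag{8}$$
By Fact 2 we may translate so that $z=v/2$ with $|v|^2\in\{0,4,6,8\}$.

*The case $v=0$.* Take $X=0$, $s=0$ and $\gamma=1$.

*The case $|v|^2=8$.* The 24 orthogonal pairs about $z$, with equal probabilities, have $M_z=I/12$. Tilts reach every $m$ with $|m|\le\sqrt2/24$. Apply (8) with $r=\frac1{25}$, and note that $\frac1{12}+\frac1{25}<\frac18$.

*The case $|v|^2=6$.* Give the pair $\{0,v\}$ probability $\frac5{74}$, and spread $\frac{69}{74}$ uniformly over the 552 points. Then $M_z=\frac{15}{148}I$. If $R\ge1$, no tilt is needed, since $\frac{15}{148}+\frac3{128}<\frac18$.

Let $R<1$ and $\nu=v/\sqrt6$. The distances from $c$ to $0$ and $v$ give $R^2+\frac32-\sqrt6|\langle\delta,\nu\rangle|\ge1.7$. Hence $|\langle\delta,\nu\rangle|\le R/2$.

Along $\nu$, tilts reach $\frac5{74}\sqrt{3/2}>0.08$. For a unit $e\perp v$, the design has $\mathbb E\langle w,e\rangle^2=\frac5{46}$ and $\mathbb E\langle w,e\rangle^4=\frac3{92}$. Hölder's inequality gives
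$$\tfrac{69}{74}\,\mathbb E|\langle w,e\rangle|\ge\tfrac{69}{74}(\tfrac5{46})^{3/2}(\tfrac3{92})^{-1/2}>0.18 .$$
So tilts independently reach a ball of radius $0.18$ in $v^\perp$. We may therefore apply (8) with $r=0.15$, and $\frac{15}{148}+(1-\sqrt{0.15})^2/16<0.1249$.

*The case $|v|^2=4$.* Suppose first that $R^2\ge1.45$. Give $\{0,v\}$ probability $\frac3{26}$, and spread $\frac{23}{26}$ uniformly over the 4600 points. Then $M_z=\frac3{26}I$, and $\frac3{26}+\frac{0.3}{32}<\frac18$.

Now let $R^2<1.45$. Write $\delta=a\nu+be$, where $\nu=\pm v/2$, $e\perp v$ is a unit vector, and $a,b\ge0$. The distance condition gives $2a\le R^2-0.7$. Hence $R^2\ge0.7$. Since $(R^2-0.7)/R$ is increasing, also $a^2/R^2\le0.375^2/1.45<0.1$. It follows that $a^2/b^2<\frac19$ and $b^2>0.63$.

Weight the 4600 points $z+w$ in proportion to
$$(t+3)(t+1)^2t^2,\qquad t=\sqrt3\langle w,e\rangle\in[-3,3].$$
When $e$ is along a design point, this puts probability $\frac{33}{35}$ on $t=1$ and $\frac2{35}$ on $t=3$. By Lemma E.1, for every $e$ we have $\mathbb Ew=Ae$ with $A^2=\frac{507}{1225}$, so $0.643<A<0.644$. The variance is $\frac{88}{1225}$ along $e$ and $\frac4{35}$ in the other 22 directions of $v^\perp$. Thus
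$$M_c\preceq\tfrac4{35}(I-\nu\nu^\top)+(\delta-Ae)(\delta-Ae)^\top .$$

We have $\delta-Ae=(1-A/b)\delta+(Aa/b)\nu$ and $2A^2a^2/b^2<\frac4{35}$. The inequality $(x+y)(x+y)^\top\preceq2xx^\top+2yy^\top$, together with $A<b\le R$, gives
$$M_c\preceq\tfrac4{35}I+\gamma\delta\delta^\top,\qquad\gamma=2(1-A/R)^2<1.$$
If $R\le1$, then $16\gamma q(R)\le0.36^2\cdot1.05$. If $R\ge1$, then $16\gamma q(R)\le0.47^2\cdot0.75$. In both cases $\gamma q(R)<0.0104<\frac18-\frac4{35}$, so (7) holds. □

*Proof of Theorem 4.2.* The lower bounds are in Appendix C, and Appendix D gives the upper bound for $E_8$. For $\Lambda_{24}$, Lemmas E.2 and E.3 cover every $c$, because $1.31^2>1.7$. Theorem 4.1 then gives $\frac18+\epsilon\le\frac18+\frac7{16}\epsilon$, so $\epsilon=0$. □

## F OTHER DIMENSIONS

*Proof of Theorem 4.3(a).* Lemma C.1(i) gives $\bar\omega\ge1/(4\gamma_n)$, with equality only if $\Lambda^*$ is a densest lattice packing. For $n\le5$ these are uniquely $\mathbb Z,A_2,D_3,D_4,D_5$ (Conway & Sloane, 1999, Ch. 1). It remains to show that their duals attain the bound. For $\mathbb Z$, use the nearest integer in Corollary B.1. The other four have minimum squared length 2, so we need $\omega\le\frac18$ for their duals.

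Write $D_n^*=\mathbb Z^n\cup(h+\mathbb Z^n)$, where $h=(\frac12,\dots,\frac12)$. By symmetry let $y\in[0,\frac12]^n$, and put $y'=h-y$. For random integer vectors $B$ and $B'$, let $X$ equal $B$ or $h-B'$ with probability $\frac12$ each. Then
$$M_y(X)=\tfrac12M_y(B)+\tfrac12M_{y'}(B').$$

Suppose $\sum y_i\le2$ and $\sum y_i'\le2$. Let $B=e_i$ with probability $y_i/2$ and $B=0$ otherwise, and define $B'$ likewise from $y'$. By (3), $M_y(X)=\frac14\operatorname{diag}(y+y')=I/8$.

Otherwise $n=5$, and by symmetry we may assume $\sum y_i'<\frac12$. Take $B'=0$ and $B=h-\xi/2$, where $\xi\in\{\pm1\}^5$ has probability $2^{-5}(1+2\langle y',\xi\rangle)$. Then $M_y(B)=I/4-y'y'^\top$ and $M_{y'}(B')=y'y'^\top$. Again $M_y(X)=I/8$.

Finally, $A_2^*$ is the orthogonal projection of $D_3^*$ along $(1,1,1)$, and projecting a white rounding preserves its variance. □

*Proof of Theorem 4.3(c).* Taking $Q=I/n$ in Theorem 4.1 shows that $n\omega$ is at least the squared covering radius. Hence $\bar\omega\ge G>1/(2\pi e)$.

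For the upper bound, let $n$ be large, put $r=n^2$, and take a prime $p\in(2r,4r]$. Let $\mathcal B$ be the set of integer points of length at most $r$; these are distinct modulo $p$. Choose $k$ so that $N=|\mathcal B|p^{k-n}$ lies in $[n^4,pn^4)$. By symmetry there is $\sigma\le r^2/n$ such that the matrices $A_x=xx^\top-\sigma I$ sum to zero over $\mathcal B$. Their mean squared Frobenius norm is at most $r^4$.

Draw a $k$-dimensional subspace $\mathcal C\subset\mathbb F_p^n$ and a point $y\in\mathbb F_p^n$, uniformly and independently. Let $J_x$ indicate the event $y+x\in\mathcal C$. Then $\mathbb EJ_x=p^{k-n}$. For $x\ne x'$, the value $\mathbb EJ_xJ_{x'}$ does not depend on the pair and is at most $p^{2(k-n)}$. Consequently
$$\operatorname{Var}\sum_xJ_x\le N,\qquad\mathbb E\Big\|\sum_xJ_xA_x\Big\|_F^2\le Nr^4 .$$
With probability at least $\frac12$, both $\sum J_x\ge N/2$ and $\|\sum J_xA_x\|_F\le2\sqrt Nr^2$. The uniform law on the selected points $y+x$ then satisfies
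$$M_y\preceq(1+4/n)(r^2/n)I. \tag{9}$$

Call $y$ *good* for $\mathcal C$ if some law on the preimage of $\mathcal C$ in $\mathbb Z^n$ satisfies (9). Fix $\mathcal C$ whose bad set $E$ has density $\beta\le\frac12$. By averaging, there is a vector $a$ for which $E\cap(E+a)$ has density at most $\beta^2$. Every point outside this intersection is good for $\mathcal C+\mathbb F_pa$. After $j=O(\log n)$ such steps, no bad point remains.

The resulting lattice has covolume at least $p^{n-k-j}\ge|\mathcal B|/(n^4p^{j+1})$. Also $|\mathcal B|$ is at least the volume of a ball of radius $r-\sqrt n/2$. Stirling's formula gives
$$\operatorname{covol}^{2/n}\ge\frac{2\pi er^2}n\big(1-O(\log^2n/n)\big).$$
Every real $c$ is within $\sqrt n/2$ of an integer point $y$, and $\|M_c\|_{\rm op}^{1/2}\le\|M_y\|_{\rm op}^{1/2}+|c-y|$. Corollary B.1 now gives $\omega\le(1+O(1/n))r^2/n$. □

## G THE RATE

*Proof of Corollary 4.4.* Independent blocks give $\mathbb E\hat x=x$ and $\operatorname{Cov}\hat x=s\Delta^2I$, which proves the first two identities. They also give $\mathbb E|X|^2=|x|^2/\Delta^2+ds=d\tau^2$ for every row.

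The ideal length of a block is $\log_2Z+|\lambda|^2\log_2(e)/(2\tau^2)$, where $Z=\sum_\lambda e^{-|\lambda|^2/2\tau^2}$. The expected length per element is therefore $\frac1n\log_2Z+\frac12\log_2e$. Poisson summation gives
$$Z=(2\pi\tau^2)^{n/2}\sum_{k\in\Lambda^*}e^{-2\pi^2\tau^2|k|^2}.$$
Substituting $\tau^2=s(1+1/D)$ gives the stated formula. □
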